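\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\M{{\mathcal M}}
\def\C{{\mathcal C}}
\def\E{{\mathcal E}}
\def\F{{\mathcal F}}
\def\Pn{\hat{P}_n}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\qed}{\hfill $\Box$ \bigskip}

\begin{document}

\title{\Large \bf Random Limits in \\ Continuous Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous multidimensional scaling (MDS), as formulated by Trosset and Priebe, minimizes Kruskal's raw stress over an entire population of objects. Its consistency theory asserts that embeddings of growing samples accumulate at solutions of the population problem. But at which solutions? And if a Lipschitz solution exists, do the sample embeddings inherit its regularity? We answer both questions for embedding the uniformly distributed geodesic sphere $S^k$ in the real line. We first solve the population problem exactly. Its solutions are indexed by the $1$-Lipschitz curves in $S^k$, and many of them are Lipschitz continuous. We then show that the sample embeddings converge in distribution to a random solution, whose curve maximizes a Gaussian process. Almost surely, this solution is discontinuous if $k=1$, and continuous but not H\"older of any order greater than $1/3$ if $k \geq 2$. Finally, we show that approximate Lipschitz constraints change the limit, however generous they are. Every sufficiently large Lipschitz constant leads to solutions of the unconstrained population problem, but different constants lead to different solutions.
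\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

We study what an embedding converges to when the problem that it approximates has many solutions. Trosset and Priebe \cite{TP} extended the raw stress criterion \cite{Kruskal} from finite sets to compact metric spaces equipped with probability measures. Their consistency theorems assert that accumulation points of optimal sample embeddings solve the resulting continuous problem. To obtain uniform convergence they introduced Approximate Lipschitz Embedding (ALE), in which no embedded distance may exceed $K$ times the corresponding dissimilarity. These results, since applied to inference on random graphs \cite{TP2}, prompt two questions:
\begin{itemize}
\item If the continuous problem has several solutions, which of them does random sampling select?
\item If the continuous problem has a solution with Lipschitz constant less than $K$, do the constraints of ALE eventually become superfluous?
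\end{itemize}

We answer both questions for the unit sphere of any dimension $k \geq 1$, with geodesic distance and uniform sampling, embedded in one dimension. The case $k=1$ covers every simple closed curve that is sampled uniformly in arc length. We consider only global minimizers, and we prove directly the consistency statements that we need.

For classical MDS, the embedding of a sphere is an eigenvalue problem and is well understood \cite{ABK,KST,LM}. For raw stress, Buja et al.\ \cite{BLRS} analyzed the continuous problem in which all dissimilarities are equal. The work closest to ours is that of Murray and Pickarski \cite{MP}, who showed for a class of related criteria that optimal randomized embeddings are functions, and gave examples in which these functions are discontinuous. In those examples the population problem itself produces the irregularity. Here the population problem has Lipschitz solutions, and sampling fluctuations of order $n^{-1/2}$ cause irregular ones to be preferred.

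Section~\ref{prob} collects tools from probability. Section~\ref{sphere} solves the continuous problem by decomposing stress over level sets. The upper level sets of a solution are nested spherical caps of prescribed radii. Because nested caps need not be concentric, the solutions form an infinite-dimensional family, indexed by the curve that the centers trace. The optimality of caps goes back to Baernstein and Taylor \cite{BT}. A related reduction to energies of sets is used in \cite{GW} to study Gromov--Wasserstein distances between spheres.

Section~\ref{sample} shows that sample embeddings accumulate at the curves that maximize a certain Gaussian process. The corresponding principle for finite-dimensional stochastic programs is familiar \cite{Shapiro}. Section~\ref{curve} contains our main result: the maximizing curve is unique up to reversal, and it travels at the greatest speed that nesting permits. Consequently, the sample embeddings converge in distribution to a limit that is never Lipschitz and that remains random after rotations are factored out.

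Section~\ref{ale} shows that ALE imposes a lower speed limit on the curve, and that this limit is also attained. The answer to the second question is therefore negative for every $K$. Section~\ref{disc} describes what remains open. One probabilistic lemma is proved in an appendix.

\section{Gaussian and Empirical Processes}
\label{prob}

Let $\M$ be the unit sphere in $\Re^{k+1}$, let $\Delta(x,z)=\arccos \ip{x}{z}$, and let $P$ be the uniform probability measure on $\M$. For $r \in [0,\pi]$, the cap $B(a,r)=\{x:\Delta(a,x)\leq r\}$ has probability $v(r)$, where $v'(r)$ is proportional to $\sin^{k-1} r$. Tangent vectors are regarded as elements of $\Re^{k+1}$. For a signed measure $\mu$ on $\M$, let
\[
q_\mu(x) = -\int \Delta(x,z)\,\mu(dz).
\]

Let $W$ be the $P$-Brownian bridge, i.e., the centered Gaussian process, linear on $L^2(P)$, for which $W(g)$ has the variance that $g$ has under $P$. We use four standard facts.
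\begin{itemize}
\item {\em Concentration}\/ \cite{Ledoux}. If $S$ is the maximum of finitely many centered jointly Gaussian variables with variances at most $\varsigma^2$, then $\Pr(S \leq ES-t) \leq \exp(-t^2/2\varsigma^2)$ for $t>0$.

\item {\em Dudley's bound}\/ \cite[Corollary 2.2.8]{VW}. If every $\eta$-separated subset of a class in $L^2(P)$ has at most ${\mathcal N}(\eta)$ elements, then a separable version of $W$ on that class satisfies
\[
E \sup_{\|g-g'\|_2 \leq \rho} |W(g)-W(g')| \leq C \int_0^\rho \sqrt{\log {\mathcal N}(\eta)}\,d\eta .
\]

\item {\em Cameron--Martin theorem.} If $h \in L^2(P)$ has mean zero, then the laws of $W$ and of $g \mapsto W(g)+\int gh\,dP$ have the same null sets.

\item {\em Unique maxima}\/ \cite[Lemma 2.6]{KP}. A Gaussian process with continuous paths on a compact metric space almost surely has a unique maximizer, provided that its increment between any two distinct points has positive variance.
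\end{itemize}

Let $\Pn$ be the empirical measure of independent $m_1,\ldots,m_n \sim P$, and let $W_n(g)=\sqrt{n}\int g\,d(\Pn-P)$. Let $\F$ consist of the functions $|q_\mu-b|$, where $\mu$ has total variation at most $1$ and $|b| \leq \pi$. This class is compact in the uniform norm. It is also a Donsker class, because the functions $\Delta(\cdot,z)$ are Lipschitz in a finite-dimensional parameter, and because closed symmetric convex hulls and Lipschitz transformations preserve the Donsker property of bounded classes \cite[Sections 2.7, 2.10]{VW}. By Skorokhod's theorem, we can construct $W$ and a sample of each size on one probability space so that, almost surely, $W$ is continuous on $\F$ and
\begin{equation}
\sup_{g \in \F} |W_n(g)-W(g)| \rightarrow 0, \qquad
\Pn \rightarrow P \mbox{ weakly}, \qquad
\sqrt{n}\,\eta_n^2 \rightarrow 0,
\label{eq:coupling}
\end{equation}
where $\eta_n$ is the supremum of $|\Pn(B)-P(B)|$ over all caps. The last two assertions hold in any coupling, by the Hoeffding and Vapnik--Chervonenkis inequalities and the Borel--Cantelli lemma. Unless we say otherwise, almost sure statements refer to this construction. They imply the corresponding statements in distribution for ordinary sampling.

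\section{Embedding the Entire Sphere}
\label{sphere}

For a probability measure $Q$ and a Borel function $f:\M \rightarrow \Re$, the continuous raw stress is
\[
\sigma(Q,f) = \iint \left[\, |f(x)-f(z)|-\Delta(x,z) \right]^2 Q(dx)\,Q(dz).
\]
It is finite if and only if $f \in L^2(Q)$. As in \cite{TP}, ${\tt Min}(\Delta,Q)$ denotes the set of pseudometrics $D(x,z)=|f(x)-f(z)|$ for which $f$ minimizes $\sigma(Q,\cdot)$. It is convenient instead to maximize
\[
\Gamma(Q,f)=\sigma(Q,0)-\sigma(Q,f).
\]
For a signed measure $\mu$ and a level $y \in \Re$, define
\[
\E(\mu)=\int q_\mu\,d\mu \qquad \mbox{and} \qquad J_y(\mu)=\E(\mu)-2y\,\mu(\M).
\]
A random hemisphere contains both $x$ and $z$ with probability $[\pi-\Delta(x,z)]/2\pi$, so
\begin{equation}
\E(\mu) = 2\pi \int \mu\left(B(\theta,\pi/2)\right)^2 P(d\theta) - \pi\,\mu(\M)^2 .
\label{eq:hemi}
\end{equation}
We write $sQ$ for the signed measure with density $s$ with respect to $Q$.

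\begin{lemma}
Let $f \in L^2(Q)$. Set $s_y=1$ where $f \geq y$ and $s_y=-1$ elsewhere. Then
\begin{equation}
\Gamma(Q,f) = 2\left(\int f\,dQ\right)^2 + \int_{-\infty}^\infty \left[ J_y(s_yQ)-\E(Q)-2|y| \right] dy .
\label{eq:levels}
\end{equation}
If $\int f\,dQ=0$ and $Q(|f|>\pi)>0$, then truncating $f$ at $\pm\pi$ strictly increases $\Gamma$.
\label{lm:levels}
\end{lemma}

\subparagraph{Proof}
Expanding the square gives
\[
\Gamma(Q,f) = 2\iint \Delta(x,z)|f(x)-f(z)|\,dQ\,dQ - 2\int f^2 dQ + 2\left(\int f\,dQ\right)^2 .
\]
To obtain (\ref{eq:levels}), substitute $2|f(x)-f(z)|=\int[1-s_y(x)s_y(z)]\,dy$ and $f^2=\int(ys_y+|y|)\,dy$.

For $y>\pi$ and $A=\{f \geq y\}$, the integrand in (\ref{eq:levels}) equals $4\int_A\int_{A^c}\Delta\,dQ\,dQ-4yQ(A)$, which is at most $4(\pi-y)Q(A)$. The case $y<-\pi$ is symmetric. Truncation replaces these integrands by zero, preserves the others, and cannot make the first term negative. \qed

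Let $s_{a,r}$ equal $1$ on $B(a,r)$ and $-1$ elsewhere, and write
\[
q_{a,r}(x) = q_{s_{a,r}P}(x) = \frac{\pi}{2}-2\int_{B(a,r)}\Delta(x,z)\,P(dz).
\]
This quantity depends only on $r$ and $\Delta(a,x)$, so $q_{a,r}(x)=q_{x,r}(a)$. Let $F(r)$ be its value when $\Delta(a,x)=r$. Then $F(0)=\pi/2$ and $F(\pi-r)=-F(r)$.

\begin{lemma}
\begin{itemize}
\item[(a)] The gradient $\nabla q_{a,r}(x)$ is a Lipschitz function of $(a,r,x)$. If $0<r<\pi$ and $x \neq \pm a$, then it is nonzero and points toward $a$.
\item[(b)] The function $w=-F'$ is continuous, positive on $(0,\pi)$, and symmetric about $\pi/2$. It attains its maximum $K_0$ only at $\pi/2$.
\end{itemize}
\label{lm:caps}
\end{lemma}

\subparagraph{Proof}
Let $\nu(x,z)$ be the unit tangent vector at $x$ that points toward $z$. Then $\nabla q_{a,r}(x)=2\int_{B(a,r)}\nu(x,z)P(dz)$. This is Lipschitz in $(a,r)$ because $(a,r)\mapsto s_{a,r}$ is Lipschitz into $L^1(P)$. By rotational equivariance it is also Lipschitz in $x$. By symmetry, it is a multiple of $\nu(x,a)$. Reflection in the hyperplane orthogonal to $\nu(x,a)$ reverses the sign of $\ip{\nu(x,z)}{\nu(x,a)}$. It carries the part of $B(a,r)$ where this quantity is negative into the part where it is positive, missing a set of positive measure. The multiple is therefore positive.

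For (b), fix $x$ and let $a(r)$ recede from $x$ along a geodesic at unit speed, so that $x$ stays on the boundary of $B(a(r),r)$. If $x$ and another boundary point $z$ subtend the angle $\vartheta$ at $a(r)$, then the boundary advances at $z$ with normal speed $1-\cos\vartheta$, and $\Delta(x,z)=2\arcsin(\sin r\sin(\vartheta/2))$. Hence
\[
w(r) = 4v'(r)\,E\left[(1-\cos\vartheta)\arcsin\left(\sin r\,\sin(\vartheta/2)\right)\right],
\]
where $\vartheta$ is the angle between a fixed and a uniformly distributed unit vector in $\Re^k$. All claims follow from this formula. \qed

For $k=1$, writing $\bar{r}=\min(r,\pi-r)$, we obtain $w(r)=4\bar{r}/\pi$, $|F(r)|=\pi/2-2\bar{r}^2/\pi$, and $K_0=2$. For $k=2$, we obtain $K_0=\pi/2+2/\pi$.

The next lemma uses the two-point symmetrization of \cite{BT}. We include the argument because we need the cases of equality.

\begin{lemma}
Among measurable $s:\M\rightarrow[-1,1]$, the quantity $J_y(sP)$ has a maximum $j(y)$. If $y=F(r)$ with $0<r<\pi$, then the maximizers are the functions $s_{a,r}$, $a\in\M$. If $|y|\geq\pi/2$, then the only maximizer is $-\sgn y$.
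\label{lm:polar}
\end{lemma}

\subparagraph{Proof}
A maximizer $s$ exists by weak$^*$ compactness. Write $q=q_{sP}$ and $\bar{x}=\int x\,s(x)P(dx)$. For $\theta\in\M$, let $\rho$ be the reflection in $\theta^\perp$, let $H=\{x:\ip{x}{\theta}>0\}$, and let $s_o=(s-s\circ\rho)/2$. The kernel $\kappa(x,z)=\Delta(x,\rho z)-\Delta(x,z)$ is positive on $H\times H$, and
\begin{align*}
\E(sP) &= \E((s-s_o)P)+2\int_H\int_H\kappa(x,z)s_o(x)s_o(z)\,P(dx)P(dz), \\
q(x)-q(\rho x) &= 2\int_H\kappa(x,z)s_o(z)\,P(dz), \\
\ip{\bar{x}}{\theta} &= 2\int_H\ip{z}{\theta}s_o(z)\,P(dz).
\end{align*}
By exchanging values of $s$ at pairs $\{x,\rho x\}$, we can replace $s_o$ by $|s_o|$ on $H$ without changing $s-s_o$. Maximality therefore forces $s_o$ to have one sign almost everywhere on $H$.

If $\bar{x}=0$, then $s_o=0$ for every $\theta$ and $s$ is constant. A constant in $(-1,1)$ is improved by adding a small linear function, so $s=\pm1$. If $\bar{x}\neq0$ and $\ip{\bar{x}}{x}>\ip{\bar{x}}{x'}$, then taking $\theta$ in the direction of $x-x'$ shows that $q(x)>q(x')$. The first variation of $J_y$ gives $s=\sgn(q-y)$ almost everywhere on $\{q\neq y\}$. In either case, then, $s=s_{a,r}$ for some $a$ and some $r\in[0,\pi]$. The radius is determined by
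\[
\frac{\partial}{\partial r}J_y(s_{a,r}P)=4\,[F(r)-y]\,v'(r).
\]
\qed

It remains to assemble the optimal caps. For $0<r<r'<\pi$, we have $B(a,r)\subset B(a',r')$ if and only if $\Delta(a,a')\leq r'-r$. Accordingly, let $\C$ be the set of $1$-Lipschitz curves $c:[0,\pi]\rightarrow\M$. For $c\in\C$, the caps $B_r=B(c(r),r)$ are nested. The function $r\mapsto r-\Delta(x,c(r))$ is nondecreasing and has a zero. Let $\tau_c(x)$ be its least zero and define
\[
f_c(x)=F(\tau_c(x)), \qquad D_c(x,z)=|f_c(x)-f_c(z)| .
\]
Then $\{f_c\geq F(r)\}=B_r$ and $\int f_c\,dP=0$. We call $x$ a {\em jump}\/ of $f_c$ if the zero is not unique. The {\em reversal}\/ of $c$ is the curve $c^\circ(r)=-c(\pi-r)$, for which $f_{c^\circ}=-f_c$ except at jumps. If $c$ is constant, then $f_c$ is a function of latitude and we call $D_c$ {\em zonal}.

For $K\in[K_0,\infty]$, let $\beta_K=1-w/K$ and
\[
\C_K=\left\{c\in\C : \|c'(r)\|\leq\beta_K(r) \mbox{ for almost every } r\right\}.
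\]
Each $\C_K$ is compact in the uniform topology, and $\C_\infty=\C$. The map $c\mapsto f_c$ is continuous into $L^p(P)$ for $p<\infty$, as is seen from its level sets.

\begin{lemma}
\begin{itemize}
\item[(a)] The jumps of $f_c$ form a null set, and $f_c$ is continuous at all other points. A jump exists if and only if $c$ is a unit speed geodesic on some interval. In that case no continuous function agrees with $f_c$ on a dense set.
\item[(b)] Let $K_0\leq K<\infty$. If $c\in\C_K$, then $f_c$ is $K$-Lipschitz. If $f_c$ is $K$-Lipschitz on a dense set, then $c\in\C_K$.
\item[(c)] Suppose that functions $s_y:\M\rightarrow[-1,1]$ are nonincreasing in $y$ and satisfy $J_y(s_yP)=j(y)$ for almost every $y$. Then there exists $c\in\C$ such that, for almost every $y$, $s_y=\sgn(f_c-y)$ almost everywhere.
\end{itemize}
\label{lm:curves}
\end{lemma}

\subparagraph{Proof}
(a) Every jump lies on the boundary of some $B_r$ with $r$ rational. If $x_i\rightarrow x$ and $\tau_c(x_i)\rightarrow r$, then $\Delta(x,c(r))=r$, which gives continuity at other points. If $\Delta(x,c(r))=r$ on an interval, then $\Delta(c(r),c(r'))=|r-r'|$ there. Conversely, along a unit speed geodesic the point $\cos r\,c(r)-\sin r\,c'(r)$ is constant and is a jump. A jump lies on the boundaries of $B_r$ and $B_{r'}$ for some $0<r<r'<\pi$. Each of its neighborhoods therefore contains an open set on which $f_c\geq F(r)$ and another on which $f_c<F(r')$.

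(b) For $0<r<r'<\pi$, the distance from $B_r$ to the complement of $B_{r'}$ is $r'-r-\Delta(c(r),c(r'))$. If $f_c$ is $K$-Lipschitz on a dense set, then
\begin{equation}
F(r)-F(r')\leq K\left[r'-r-\Delta(c(r),c(r'))\right] \quad \mbox{for all } r<r',
\label{eq:lip}
\end{equation}
which is the integrated form of $\|c'\|\leq\beta_K$. Conversely, if $\tau_c(x)=r<r'=\tau_c(z)$, then the bracket in (\ref{eq:lip}) is at most $\Delta(x,z)$ by the triangle inequality.

(c) By Lemma~\ref{lm:polar}, for almost every $r$ there is a point $c(r)$ with $s_{F(r)}=s_{c(r),r}$. These caps are nested, so $c$ is $1$-Lipschitz on a dense subset of $[0,\pi]$ and extends to an element of $\C$. \qed

We can now solve the continuous problem.

\begin{theorem}
${\tt Min}(\Delta,P)=\{D_c:c\in\C\}$, up to equality almost everywhere. Two curves give the same solution if and only if they are equal or are reversals of each other. For $K_0\leq K<\infty$, $D_c\leq K\Delta$ if and only if $c\in\C_K$.
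\label{thm:min}
\end{theorem}

\subparagraph{Proof}
We may assume that $\int f\,dP=0$. By Lemmas~\ref{lm:levels} and \ref{lm:polar},
\[
\Gamma(P,f)\leq\Gamma_*:=\int\left[j(y)-\E(P)-2|y|\right]dy,
\]
where the integrand vanishes for $|y|\geq\pi/2$. Every $f_c$ attains this bound, and by Lemma~\ref{lm:curves}(c) no other centered function does. Double centering $D^2$ recovers $f(x)f(z)$, so $D$ determines a centered $f$ up to sign, and $f_c$ determines $c$. The last claim is Lemma~\ref{lm:curves}(b). \qed

On the circle, for example, a constant curve folds the circle in half, and a unit speed geodesic cuts it at one point and lays it out in order. Both embeddings have the minimal stress, $\pi^2/15$.

\section{Embedding a Random Sample}
\label{sample}

Fix $K\in[K_0,\infty]$. Let $z_1,\ldots,z_n\in\Re$ be any centered configuration that solves
\begin{equation}
\begin{array}{ll}
\mbox{minimize} & n^{-2}\sum_{i,j}\left[\,|z_i-z_j|-\Delta(m_i,m_j)\right]^2 \\[4pt]
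\mbox{subject to} & |z_i-z_j|\leq K\Delta(m_i,m_j) \mbox{ for } i\neq j.
\end{array}
\label{pr:sample}
\end{equation}
This problem is ALE if $K<\infty$ and ordinary MDS if $K=\infty$. Let $f_n(x)=z_i$, where $m_i$ is a sample point nearest to $x$, and let $D_n(x,z)=|f_n(x)-f_n(z)|$. Truncation preserves the constraints, so $|f_n|\leq\pi$ by Lemma~\ref{lm:levels}.

Define
\[
g_{a,r}=|q_{a,r}-F(r)|=s_{a,r}\left(q_{a,r}-F(r)\right)\in\F, \qquad
u_c=\int_0^\pi w(r)\,g_{c(r),r}\,dr .
\]
The Gaussian process that governs selection is
\[
X(c)=\int_0^\pi w(r)\,W\left(g_{c(r),r}\right)dr=\lim_{n\rightarrow\infty}W_n(u_c).
\]
It has continuous paths on $\C$.

The level sets of $f_n$ depend on the data and need not be caps. The following inequality controls all subsets of the sample through the single class $\F$.

\begin{lemma}
Let $\mu=s\Pn$ with $|s|\leq1$, and write $q=q_\mu$. Choose $b$ in the range of $q$ so that
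\begin{equation}
P(q>b)\leq[1+\mu(\M)]/2\leq P(q\geq b).
\label{eq:quantile}
\end{equation}
Then $\sqrt{n}\,[J_y(\mu)-j(y)]\leq2W_n(|q-b|)$ for every $y$.
\label{lm:upper}
\end{lemma}

\subparagraph{Proof}
By (\ref{eq:quantile}), there exists $s':\M\rightarrow[-1,1]$, equal to $\sgn(q-b)$ where $q\neq b$, such that $\mu'=s'P$ has the same total mass as $\mu$. Then $\E(\mu-\mu')\geq0$ by (\ref{eq:hemi}), so
\begin{align*}
J_y(\mu)-j(y)\leq\E(\mu)-\E(\mu') &= 2\int(q-b)\,d(\mu-\mu')-\E(\mu-\mu') \\
&\leq 2\int|q-b|\,d(\Pn-P).
\end{align*}
\qed

\begin{theorem}
Almost surely, for every $K\in[K_0,\infty]$ and every sequence of solutions of (\ref{pr:sample}),
\begin{itemize}
\item[(a)] $\sqrt{n}\,[\Gamma(\Pn,f_n)-\Gamma_*]\rightarrow2\max_{\C_K}X$, and
\item[(b)] every subsequence has a further subsequence along which $f_n\rightarrow f_c$, where $c$ maximizes $X$ on $\C_K$.
\end{itemize}
In (b), $f_n(x_n)\rightarrow f_c(x)$ whenever $x_n\rightarrow x$ and $x$ is not a jump. Hence the convergence holds in $L^p(P)$ for $p<\infty$, and it is uniform if $f_c$ has no jumps.
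\label{thm:select}
\end{theorem}

\subparagraph{Proof}
Assume (\ref{eq:coupling}). Because $q_P$ is constant, (\ref{eq:hemi}) gives
\[
\E(\Pn)-\E(P)=\E(\Pn-P)\in[0,2\pi\eta_n^2].
\]
For $s=s_{a,r}$ and $y=F(r)$,
\[
J_y(s\Pn)=j(y)+2n^{-1/2}W_n(g_{a,r})+\E(s(\Pn-P)),
\]
and the last term is at least $-4\pi\eta_n^2$. Each $f_c$ with $c\in\C_K$ is feasible for (\ref{pr:sample}), so (\ref{eq:levels}) yields
\begin{equation}
\liminf\sqrt{n}\left[\Gamma(\Pn,f_n)-\Gamma_*\right]\geq2\max_{\C_K}X.
\label{eq:lower}
\end{equation}
Let $s_{n,y}$ be the sign functions that Lemma~\ref{lm:levels} associates with $f_n$, and let $\mu_{n,y}=s_{n,y}\Pn$. Because $f_n$ is centered, (\ref{eq:levels}) also yields
\begin{equation}
\Gamma(\Pn,f_n)-\Gamma_*\leq\int_{-\pi}^\pi\left[J_y(\mu_{n,y})-j(y)\right]dy.
\label{eq:upper}
\end{equation}

As in \cite{MP}, we take limits of joint distributions. Given a subsequence, pass to a further one along which the empirical measure of the pairs $(m_i,z_i)$ converges weakly to a measure $\Pi$ on $\M\times[-\pi,\pi]$. Its first marginal is $P$. Let $\Pi_x$ denote the conditional distributions and set $s_y(x)=2\Pi_x[y,\infty)-1$. For all but countably many $y$, $\mu_{n,y}\rightarrow s_yP$ weakly. By equicontinuity, $q_{\mu_{n,y}}\rightarrow q_{s_yP}$ uniformly, so $J_y(\mu_{n,y})\rightarrow J_y(s_yP)\leq j(y)$. Now (\ref{eq:lower}), (\ref{eq:upper}), and bounded convergence imply that $J_y(s_yP)=j(y)$ for almost every $y$. By Lemma~\ref{lm:curves}(c), $\Pi$ is concentrated on the graph of some $f_c$.

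Suppose that $x_n\rightarrow x$ and that $x$ is not a jump. The sample point $m_i$ that defines $f_n(x_n)$ also tends to $x$. If $K<\infty$, observe that $(x,f_c(x))$ lies in the support of $\Pi$ and is thus a limit of sample pairs. The constraints then imply that $f_n(x_n)\rightarrow f_c(x)$ and that $f_c$ is $K$-Lipschitz away from its jumps, whence $c\in\C_K$.

If $K=\infty$, then $z_i$ minimizes $y\mapsto n^{-1}\sum_{j\neq i}[\,|y-z_j|-\Delta(m_i,m_j)]^2$. These functions converge uniformly on $[-\pi,\pi]$ to
\[
V(y)=\int\left[\,|y-f_c(z)|-\Delta(x,z)\right]^2P(dz).
\]
We have $V'(F(r))=2[F(r)-q_{c(r),r}(x)]$, and $V'(y)=2y-\pi\sgn y$ for $|y|\geq\pi/2$. By Lemma~\ref{lm:caps}(a), $V$ is strictly decreasing to the left of $f_c(x)$ and strictly increasing to the right. Again, $f_n(x_n)\rightarrow f_c(x)$.

Finally, apply Lemma~\ref{lm:upper} to $\mu_{n,y}$, with quantile $b_{n,y}$. For almost every $y=F(r)$, $q_{\mu_{n,y}}\rightarrow q_{c(r),r}$ uniformly and the middle term of (\ref{eq:quantile}) tends to $v(r)$. Hence $b_{n,y}\rightarrow F(r)$ and $|q_{\mu_{n,y}}-b_{n,y}|\rightarrow g_{c(r),r}$ uniformly. For almost every $|y|>\pi/2$, $q_{\mu_{n,y}}$ tends to a constant, so $|q_{\mu_{n,y}}-b_{n,y}|\rightarrow0$. Because $\sup_n\sup_\F|W_n|<\infty$, Fatou's lemma applies to (\ref{eq:upper}) and gives
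\[
\limsup\sqrt{n}\left[\Gamma(\Pn,f_n)-\Gamma_*\right]\leq2X(c)
\]
along the subsequence. Comparison with (\ref{eq:lower}) proves both claims. \qed

\section{The Selected Solution}
\label{curve}

To study the maximizers of $X$, we differentiate it. The gradient of $g_{a,r}(x)$ with respect to $a$ is
\[
\dot{g}_{a,r}(x)=s_{a,r}(x)\,\nabla q_{x,r}(a).
\]
These functions are uniformly bounded, and $(a,r)\mapsto\dot{g}_{a,r}$ is Lipschitz into $L^1(P)$, hence $1/2$-H\"older into $L^2(P)$. By Kolmogorov's criterion, the tangent vector field $Y(a,r)=W(\dot{g}_{a,r})$ has a continuous version. As $a$ moves along a geodesic segment, the increment of $g_{a,r}$ is the line integral of $\dot{g}_{a,r}$. By linearity, $W(g_{a,r})$ and $Y(a,r)$ are almost surely related in the same way for a countable dense set of segments and radii, and then by continuity for all of them. Thus $Y(a,r)$ is the gradient of $a\mapsto W(g_{a,r})$.

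The field $Y$ is so rough that no curve in $\C$ can follow its zeros, even if the curve is chosen with knowledge of $Y$. The following statement is proved in the Appendix.

\begin{lemma}
Almost surely, for every $c\in\C$ and every unit vector $e\in\Re^{k+1}$, the set
\[
\left\{r : \ip{Y(c(r),r)}{e}=0 \mbox{ and } |\ip{c(r)}{e}|<1/2\right\}
\]
has Lebesgue measure zero.
\label{lm:rough}
\end{lemma}

Next we derive a form of Pontryagin's maximum principle, using the customary needle variation. Write $a\wedge b=ba^t-ab^t$, and normalize the inner product of skew-symmetric matrices so that $\ip{\xi}{a\wedge b}=\ip{\xi a}{b}$. For $c\in\C$, define the $C^1$ function
\[
\Lambda(r)=\int_0^r w(t)\;c(t)\wedge Y(c(t),t)\,dt .
\]

\begin{lemma}
Almost surely, for every $K\in[K_0,\infty]$ and every maximizer $c$ of $X$ on $\C_K$, the open set $U=\{r\in(0,\pi):\Lambda(r)\neq0\}$ has full measure, and almost everywhere
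\begin{equation}
c\wedge c'=-\beta_K\,\Lambda/\|\Lambda\|, \qquad \mbox{hence} \qquad \|c'\|=\beta_K.
\label{eq:pontryagin}
\end{equation}
If $K=\infty$, then $c$ is twice continuously differentiable on $U$.
\label{lm:speed}
\end{lemma}

\subparagraph{Proof}
At a zero of $\Lambda$ in $(0,\pi)$ that is not isolated, $\Lambda'(r)=0$ and therefore $Y(c(r),r)=0$. Applying Lemma~\ref{lm:rough} with a countable dense set of $e$ shows that $U$ has full measure.

Let $r\in U$ be such that $c'(r)$ exists and $\beta_K(r)>0$. Let $\xi$ be skew-symmetric with
\begin{equation}
\|c'(r)-\xi c(r)\|<\beta_K(r).
\label{eq:needle}
\end{equation}
For small $\epsilon>0$, the distance from $\exp(\epsilon\xi)c(r-\epsilon)$ to $c(r)$ is less than $\int_{r-\epsilon}^r\beta_K$. We therefore obtain another element of $\C_K$ if we rotate $c$ by $\exp(\epsilon\xi)$ on $[0,r-\epsilon]$, leave it unchanged on $[r,\pi]$, and join the pieces by a geodesic. This changes $X$ by $\epsilon\ip{\xi}{\Lambda(r)}+o(\epsilon)$, so (\ref{eq:needle}) implies $\ip{\xi}{\Lambda(r)}\leq0$.

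If $\|c'(r)\|<\beta_K(r)$, then every small $\xi$ satisfies (\ref{eq:needle}), contradicting $\Lambda(r)\neq0$. Hence $\|c'(r)\|=\beta_K(r)$. Now any $\xi$ with $\ip{\xi}{c(r)\wedge c'(r)}>0$ has a positive multiple that satisfies (\ref{eq:needle}). It follows that $\Lambda(r)$ is a negative multiple of $c(r)\wedge c'(r)$, which is (\ref{eq:pontryagin}).

If $K=\infty$, then $c$ solves $c'=-\Lambda c/\|\Lambda\|$ on $U$, a linear equation with $C^1$ coefficients. \qed

We can now describe the solution that unconstrained MDS selects.

\begin{theorem}
Almost surely, every maximizer $c$ of $X$ on $\C$ has the following properties.
\begin{itemize}
\item[(a)] If $k=1$, then $f_c$ has a jump.
\item[(b)] If $k\geq2$, then $f_c$ has no jumps and is continuous. However, for every $r\in U$, $f_c$ satisfies no H\"older condition of order greater than $1/3$ at the point
\[
\gamma(r)=\cos r\;c(r)-\sin r\;c'(r).
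\]
Moreover, $\gamma'\neq0$ on a dense open subset of $U$.
\end{itemize}
\label{thm:rough}
\end{theorem}

\subparagraph{Proof}
If $k=1$, then $c$ is a unit speed geodesic on each component of $U$, and Lemma~\ref{lm:curves}(a) applies.

Let $k\geq2$ and suppose that $c$ is a geodesic on some interval, which we may take to lie in $U$. There $c\wedge c'$ is constant, so $\Lambda$ and $\Lambda'$ are multiples of it, and $Y(c(r),r)$ is parallel to $c'(r)$. A unit vector $e$ orthogonal to the plane of the geodesic then contradicts Lemma~\ref{lm:rough}. Hence $f_c$ has no jumps, and $\gamma'=-\sin r\,(c+c'')$ vanishes identically on no interval.

For $r$ and $t$ in a compact subinterval of $U$, let $\chi(t)=\ip{\gamma(r)}{c(t)}-\cos t$. Then $\chi(r)=\chi'(r)=0$. Because $c+c''$ is orthogonal to both $c$ and $c'$,
\[
\chi''(t)+\chi(t)=\ip{\gamma(r)-\gamma(t)}{c(t)+c''(t)}=O(|t-r|).
\]
Therefore, uniformly on the subinterval,
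\begin{equation}
\ip{\gamma(r)}{c(t)}-\cos t=O(|t-r|^3).
\label{eq:cubic}
\end{equation}
Thus the boundary of $B_t$ contains a point $x_t$ at distance $O(|t-r|^3)$ from $\gamma(r)$. But $|f_c(x_t)-f_c(\gamma(r))|=|F(t)-F(r)|$, which is asymptotic to $w(r)|t-r|$. \qed

On $S^2$, (\ref{eq:cubic}) says that the level curves of $f_c$ are the osculating circles of the random curve $\gamma$ wherever $\gamma'\neq0$. That such circles are nested, and that they foliate a region in a nondifferentiable way, are themes of the Tait--Kneser theorem \cite{GTT}.

To pass from accumulation points to a limit, we need uniqueness.

\begin{lemma}
Almost surely, the maximizer of $X$ on $\C$ is unique up to reversal.
\label{lm:unique}
\end{lemma}

\subparagraph{Proof}
The value $X(c)$ depends only on $u_c$, so $X$ defines a continuous Gaussian process on the uniformly compact set $\{u_c:c\in\C\}$. All $u_c$ have the same mean, so its increments have positive variance. Hence, almost surely, all maximizers share one function $u$. Notice that $u_{c^\circ}=u_c$, because $g_{-a,\pi-r}=g_{a,r}$.

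Let $c$ and $\tilde{c}$ be maximizers. It suffices to show that
\begin{equation}
c(r)\in\{\tilde{c}(r),\tilde{c}^\circ(r)\}
\label{eq:either}
\end{equation}
for a dense set of $r$. Indeed, (\ref{eq:either}) then holds for all $r$. The two alternatives never coincide on $(0,\pi)$, because $\Delta(\tilde{c}(r),\tilde{c}(\pi-r))\leq|\pi-2r|<\pi$. By connectedness, one of them holds throughout.

Write $\tau=\tau_c$ and $q_t=q_{c(t),t}$. If $x$ is not a jump, then differentiation under the integral gives
\begin{equation}
\nabla u(x)=G(x,\tau(x)), \qquad G(x,r)=\int_0^\pi w(t)\sgn(t-r)\,\nabla q_t(x)\,dt .
\label{eq:grad}
\end{equation}
The function $G$ is Lipschitz in $x$, and $\partial G/\partial r=-2w(r)\nabla q_r(x)$ is continuous. The same statements hold for $\tilde{c}$, with $\tilde{\tau}$ and $\tilde{G}$.

{\em The case $k=1$.} On each component of $U$, one endpoint of $B_r$ is at rest and the other sweeps out an open arc at speed $2$. These arcs are disjoint, contain no jumps, and have total length $2\pi$. On them, $|\tau'|=1/2$. Differentiating with respect to arc length, $|q_t'|=2\bar{t}/\pi$ at the endpoints of $B_t$, and
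\[
q_t''(x)=-(2/\pi)\left[1_{B_t}(x)-1_{B_t}(-x)\right]
\]
unless $x$ or $-x$ is an endpoint. As $\tau'$ and $q'_\tau$ have opposite signs, (\ref{eq:grad}) yields, for almost every $x$,
\begin{align*}
u''(x) &= -\frac{2}{\pi}\int_0^\pi w(t)\left|1_{B_t}(x)-1_{B_t}(-x)\right|dt+\frac{8}{\pi^2}\,\overline{\tau(x)}^{\,2} \\
&= -\frac{2}{\pi}\left|f_c(x)-f_c(-x)\right|+2-\frac{4}{\pi}|f_c(x)| .
\end{align*}
Because $\{f_c\geq0\}$ is a semicircle, $f_c(x)$ and $f_c(-x)$ have opposite signs. Thus $u$ determines $3|f_c(x)|+|f_c(-x)|$ and, upon exchanging $x$ and $-x$, determines $|f_c|$. For $0<r<\pi/2$, the set $\{|f_c|\geq F(r)\}$ is, up to a null set, the union of two nonoverlapping arcs of length $2r$ with centers $c(r)$ and $c^\circ(r)$. This union is not the whole circle, so it determines the pair of centers. This proves (\ref{eq:either}) for $r$ and for $\pi-r$.

{\em The case $k\geq2$.} By Theorem~\ref{thm:rough}, the $r\in U$ for which $\gamma'(r)\neq0$ and $\gamma(r)\notin\{\tilde{c}(0),-\tilde{c}(\pi)\}$ form a dense open set. For such $r$, put $x=\gamma(r)$ and $\tilde{r}=\tilde{\tau}(x)\in(0,\pi)$. Compute $\nabla u(x_t)-\nabla u(x)$ from both curves, with $x_t$ as in the proof of Theorem~\ref{thm:rough}. Because $\|x_t-x\|=O(|t-r|^3)$ and $\tilde{\tau}$ is continuous, as $t\rightarrow r$ we obtain
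\[
(t-r)\left[\frac{\partial G}{\partial r}(x,r)+o(1)\right]
=\left(\tilde{\tau}(x_t)-\tilde{r}\right)\left[\frac{\partial\tilde{G}}{\partial r}(x,\tilde{r})+o(1)\right].
\]
The two partial derivatives are nonzero, so they are parallel. Hence the boundaries of $B(c(r),r)$ and $B(\tilde{c}(\tilde{r}),\tilde{r})$ are tangent at $\gamma(r)$. Replacing $\tilde{c}$ by $\tilde{c}^\circ$ if necessary, we may assume that the inward normals agree at the given $r$ and, by continuity, at all nearby $r$.

To compare radii, we use the classical Lorentzian model of the space of caps. Let $[(a,\alpha),(a',\alpha')]=\ip{a}{a'}-\alpha\alpha'$, and represent $B(a,r)$ by $S=(a,\cos r)/\sin r$. For two caps,
\[
[S,S']-1=\frac{\cos\Delta(a,a')-\cos(r-r')}{\sin r\,\sin r'},
\]
which is nonnegative if the caps are nested. A cap with boundary point $x$ and inward normal $\nu$ has $S=\cot r\,(x,1)+(\nu,0)$. Our two tangent caps are therefore represented by $S(r)$ and
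\[
\tilde{S}(r)=S(r)+\zeta(r)\,(\gamma(r),1),
\]
where $\zeta(r)=\cot\tilde{r}-\cot r$ is continuous. Expand $[\tilde{S}(r),\tilde{S}(t)]$ as $t\rightarrow r$. Because $c$ has unit speed, $[S(r),S(t)]=1+o((t-r)^2)$. The cross terms are $O(|t-r|^3)$ by (\ref{eq:cubic}). Finally, $[(\gamma(r),1),(\gamma(t),1)]=-\|\gamma(r)-\gamma(t)\|^2/2$. Hence
\[
[\tilde{S}(r),\tilde{S}(t)]=1-\tfrac{1}{2}\,\zeta(r)^2\,\|\gamma'(r)\|^2\,(t-r)^2+o((t-r)^2).
\]
The caps of $\tilde{c}$ are nested, so $\zeta(r)=0$. The two caps coincide, which proves (\ref{eq:either}). \qed

Let $D_*$ denote $D_c$ for either maximizer $c$ of $X$ on $\C$. It is a random element of ${\tt Min}(\Delta,P)$.

\begin{theorem}
Let $K=\infty$ and $p\in[1,\infty)$, and consider any solutions of (\ref{pr:sample}).
\begin{itemize}
\item[(a)] Almost surely, $D_n\rightarrow D_*$ in $L^p(P\times P)$, and uniformly if $k\geq2$. In particular, $D_n$ converges in distribution to $D_*$.
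\item[(b)] For every $\alpha>1/3$, $\max_{i\neq j}|z_i-z_j|/\Delta(m_i,m_j)^\alpha\rightarrow\infty$ almost surely.
\item[(c)] Almost surely $D_*$ is not zonal, but every zonal solution lies in the support of its law in $L^p$. Hence that law is not concentrated on the rotations of any one solution.
\item[(d)] Suppose instead that the samples are the initial segments of one infinite sample from $P$. Almost surely, every point of that support is an accumulation point of $\{D_n\}$, and no sequence of rotations of $\M$ makes $\{D_n\}$ converge.
\end{itemize}
\label{thm:limit}
\end{theorem}

\subparagraph{Proof}
Claim (a) follows from Theorems~\ref{thm:select} and \ref{thm:rough} and Lemma~\ref{lm:unique}. If the maximum in (b) were bounded along a subsequence, then the limit $f_c$ would be $\alpha$-H\"older on the complement of its jumps. This contradicts Theorem~\ref{thm:rough} and Lemma~\ref{lm:curves}(a).

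The first assertion of (c) follows from Lemma~\ref{lm:speed}. For the second, fix $e\in\M$ and let $h(x)=\ip{x}{e}^2-1/(k+1)$, a spherical harmonic of degree $2$. The Funk--Hecke formula gives $\int g_{a,r}h\,dP=\lambda(r)h(a)$, with $\lambda(\pi-r)=\lambda(r)$. Because $\Delta(x,z)+\Delta(-x,z)=\pi$, the function $q_{e,r}$ is a constant plus an odd function, and is orthogonal to $h$. Thus
\[
\lambda(r)h(e)=2\int\max\left(q_{e,r}-F(r),0\right)h\,dP .
\]
For $0<r\leq\pi/2$, the first factor in the integrand is a positive mixture of indicators of caps $B(e,t)$ with $0<t<\pi/2$. The integral of $h$ over each such cap is positive, because $h$ decreases with distance from $e$ on the hemisphere and has integral zero there. So $\lambda>0$ on $(0,\pi)$.

Shifting $W$ in the direction $\theta h$ adds $\theta\int w(r)\lambda(r)h(c(r))\,dr$ to $X(c)$. For $\theta>0$, this term is maximized only by the constant curves $\pm e$. As $\theta\rightarrow\infty$, the maximizers of the shifted process approach these curves, because $\C$ is compact and $X$ is bounded. By the Cameron--Martin theorem, $D_*$ falls in each neighborhood of the corresponding zonal solution with positive probability.

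For (d), take an open set that meets the support and belongs to a fixed countable base of $L^p$. Let $A_n$ be the event that it contains every optimal $D_n$. By (a), $\liminf\Pr(A_n)>0$. The event that infinitely many $A_n$ occur therefore has positive probability. It is invariant under finite permutations of the sample, so it has probability $1$ by the Hewitt--Savage law. By (c), the distance from $D_n$ to the compact set of zonal solutions then fails to converge, and this distance is invariant under rotation. \qed

\section{Approximate Lipschitz Constraints}
\label{ale}

If $K>K_0$, then the zonal solutions satisfy the constraints of ALE with room to spare, and the constraints do not affect the optimal value of the continuous problem. Nevertheless, they affect the solutions of large sample problems. We write $f_n^K$ and $D_n^K$ to display the dependence on $K$.

\begin{theorem}
Almost surely, the following statements hold for all $K_0\leq K<K'\leq\infty$ and all solutions of (\ref{pr:sample}).
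\begin{itemize}
\item[(a)] Every subsequence of $\{D_n^K\}$ has an accumulation point in the uniform topology. Every such point is a solution $D_c$ of the unconstrained continuous problem, with $\|c'\|=1-w/K$ almost everywhere.
\item[(b)] The Lipschitz constant of this $f_c$ is exactly $K$ on every nonempty band $\{y<f_c<y'\}$.
\item[(c)] $\liminf\|D_n^K-D_n^{K'}\|_{L^1(P\times P)}>0$.
\item[(d)] The additional stress caused by the tighter constraints satisfies
\[
\sqrt{n}\left[\sigma(\Pn,f_n^K)-\sigma(\Pn,f_n^{K'})\right]\rightarrow2\left(\max_{\C_{K'}}X-\max_{\C_K}X\right)>0 .
\]
\end{itemize}
\label{thm:ale}
\end{theorem}

\subparagraph{Proof}
Claim (a) combines Theorems~\ref{thm:min} and \ref{thm:select} with Lemma~\ref{lm:speed}. If $0<r<\pi$ and $\|c'(r)\|=\beta_K(r)$, then the ratio of the two sides of (\ref{eq:lip}) tends to $1$ as $r'\downarrow r$. The bracket in (\ref{eq:lip}) is the distance between the level sets $\{f_c=F(r)\}$ and $\{f_c=F(r')\}$, which gives (b).

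Maximizers on $\C_K$ and on $\C_{K'}$ have the distinct speeds $\beta_K$ and $\beta_{K'}$, and reversal preserves each of these functions. By Theorem~\ref{thm:min}, the two sequences have no common accumulation point, so (c) follows from Theorem~\ref{thm:select}(b). For the same reason, no maximizer on $\C_{K'}$ belongs to $\C_K$, so (d) follows from Theorem~\ref{thm:select}(a). \qed

\section{Discussion}
\label{disc}

On the sphere, knowing that sample embeddings approach ${\tt Min}(\Delta,P)$ leaves an entire curve undetermined. Sampling fluctuations determine it, so large independent samples produce embeddings whose shapes need not be close. The constant $K$ of ALE also takes part in the choice. Changing it alters the stress by an amount of order $n^{-1/2}$, but alters the embedding by an amount of order $1$. For $k\geq2$, uniform convergence in distribution holds without any constraints, even though the Lipschitz constants of the configurations diverge.

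Our theorems assume a one-dimensional target, exact geodesic distances, and uniform sampling. The source of the nonuniqueness is more general. Formula (\ref{eq:levels}) holds on any compact metric space. It shows that stress is unchanged if each level set is moved by its own measure-preserving isometry, provided that the sets remain nested. We do not know whether anything comparable occurs when the target has two or more dimensions.

Three questions about the sphere remain open. First, we proved that the maximizing curve is unique only for unconstrained MDS. Theorem~\ref{thm:ale} does not require uniqueness, but convergence in distribution of ALE would follow from it. Second, we do not know whether the law of $D_*$ has all of ${\tt Min}(\Delta,P)$ as its support. If it does, then Theorem~\ref{thm:limit}(d) shows that every solution is almost surely an accumulation point. Third, we do not know whether the selected embedding of the circle has finitely many jumps.

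\section*{Appendix: Proof of Lemma~\ref{lm:rough}}

The lemma is akin to the theorem of Dalang and Mountford \cite{DM} that curves in a level set of the Brownian sheet are nowhere differentiable. We prove it by counting. Along a fixed curve, the absolute increments of $Y$ have a large sum except with exponentially small probability. A Lipschitz curve is nearly piecewise linear at small scales, so there are too few curves to overcome that probability.

Fix $\rho\in(0,\pi/2)$. It suffices to consider $r\in(\rho,\pi-\rho)$. The positive constants $C,b_0,b_1,b_2$ below depend only on $k$ and $\rho$. Let $I\subset(\rho,\pi-\rho)$ be a closed interval of length $|I|$, let $N$ be large, and put $\ell=|I|/(N+1)$.

A {\em chain}\/ is a list ${\bf a}=(e,r_0,a_0,\ldots,a_N)$, where $e,a_j\in\M$ and $r_0\in[\min I,\min I+\ell]$, such that $\Delta(a_{j-1},a_j)\leq\ell$ and $|\ip{a_j}{e}|\leq1/2$ for all $j$. Put $r_j=r_0+j\ell$ and
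\[
h_j=\ip{\dot{g}_{a_j,r_j}-\dot{g}_{a_{j-1},r_{j-1}}}{e}, \qquad
T({\bf a},A)=\sum_{j\in A}|W(h_j)|
\]
for $A\subset\{1,\ldots,N\}$, where $W(h_j)$ is computed from the continuous field $Y$. The distance between two chains is
\[
d({\bf a},{\bf a}')=\sum_{j=0}^N\left(\|a_j-a_j'\|+|r_j-r_j'|+\|e-e'\|\right).
\]

\subsection*{A Fixed Chain}

The caps $B(a_j,r_j)$ are nested, so the shells $R_j=B(a_j,r_j)\setminus B(a_{j-1},r_{j-1})$ are disjoint. By Lemma~\ref{lm:caps}(a), uniformly in $x$,
\[
h_j(x)=2\cdot1_{R_j}(x)\,\ip{\nabla q_{x,r_j}(a_j)}{e}+O(\ell).
\]
Hence $\|h_j\|_1\leq C\ell$. For $\omega\in\{-1,0,1\}^N$, the function $H_{{\bf a},\omega}=\sum_j\omega_jh_j$ satisfies
\begin{equation}
\|H_{{\bf a},\omega}\|_\infty\leq C, \qquad
\|H_{{\bf a},\omega}\|_2^2\leq C|I|, \qquad
\|H_{{\bf a},\omega}-H_{{\bf a}',\omega}\|_2^2\leq C\,d({\bf a},{\bf a}').
\label{eq:H}
\end{equation}
The last two bounds follow from the first, from $\|H\|_2^2\leq\|H\|_\infty\|H\|_1$, and from the Lipschitz continuity of $\dot{g}$ in $L^1(P)$.

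Write $x=\cos t\,a_j+\sin t\,\nu$, where $\nu$ is a unit tangent vector at $a_j$. If $r_j-\ell/2<t\leq r_j$ and $\ip{\nu}{a_{j-1}}\leq0$, then, for small $\ell$,
\[
\ip{x}{a_{j-1}}\leq\cos t+\ell^2/2<\cos r_{j-1},
\]
so $x\in R_j$. At such $x$, $\nabla q_{x,r_j}(a_j)$ is a multiple of $\nu$ whose length is bounded away from zero. The function $\ip{\nu}{e}^2$ is even in $\nu$ and has mean $(1-\ip{a_j}{e}^2)/k\geq3/(4k)$. It follows that $\|h_j\|_2^2\geq2b_0\ell$, so $W(h_j)$ has variance at least $b_0\ell$ when $N$ is large.

If $|A|\geq N/2$, then $ET({\bf a},A)\geq2b_1\sqrt{N|I|}$. Moreover, $T({\bf a},A)$ is the maximum of $W(H_{{\bf a},\omega})$ over the $\omega$ supported in $A$. By concentration and (\ref{eq:H}),
\begin{equation}
\Pr\left(T({\bf a},A)\leq b_1\sqrt{N|I|}\right)\leq\exp(-3b_2N).
\label{eq:fixed}
\end{equation}
Choose $\epsilon\in(0,1/6)$ so small that at most $\exp(b_2N)$ sets $A$ satisfy $|A|\geq(1-3\epsilon)N$. Call these sets {\em large}. Notice that $\epsilon$ does not depend on $I$.

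\subsection*{Many Chains}

Let $\delta\in(0,1/2)$. Divide $\Re$ and $\Re^{k+1}$ into cubes of diameter $\delta/[6(N+1)]$. Given the cube that contains $a_{j-1}$, at most $(C/\delta)^{k+1}$ cubes can contain $a_j$. The chains can therefore be covered by
\[
(CN/\delta)^{2k+3}(C/\delta)^{(k+1)N}\leq(C/\delta)^{CN}
\]
sets of diameter at most $\delta$. This holds for every $\delta$, and there are $3^N$ choices of $\omega$. By (\ref{eq:H}) and Dudley's bound,
\begin{equation}
E\sup\left\{|T({\bf a},A)-T({\bf a}',A)| : d({\bf a},{\bf a}')\leq\delta,\ A \mbox{ arbitrary}\right\}\leq C\sqrt{N\delta\log(1/\delta)} .
\label{eq:dudley}
\end{equation}

Given an integer $L$, let $\bar{a}_0,\ldots,\bar{a}_N\in\Re^{k+1}$ interpolate linearly between the nodes $a_0,a_L,a_{2L},\ldots$ and $a_N$. Call a chain {\em tame}\/ if $\sum_j\|a_j-\bar{a}_j\|\leq\delta/4$. If $e$, $r_0$, and the nodes of two tame chains lie in the same cubes, then the chains are within distance $\delta$. Hence the tame chains have a $\delta$-net that consists of at most
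\[
(CN/\delta)^{2k+3}(CL/\delta)^{(k+1)(N/L+1)}
\]
chains. Fix $L=L(\delta)$ so large that this number is at most $\exp(b_2N)$ for all large $N$.

Apply (\ref{eq:fixed}) to every chain in the net and every large $A$, and apply Markov's inequality to (\ref{eq:dudley}). For large $N$, the result is
\begin{multline}
\Pr\left(T({\bf a},A)=0 \mbox{ for some tame } {\bf a} \mbox{ and large } A\right) \\
\leq\exp(-b_2N)+C\sqrt{\delta\log(1/\delta)/|I|}.
\label{eq:union}
\end{multline}

\subsection*{From Curves to Chains}

Suppose that, for some $c$ and $e$, the set $Z$ in Lemma~\ref{lm:rough} meets $(\rho,\pi-\rho)$ in positive measure. By Lebesgue's density theorem, there is an interval $I$ with rational endpoints such that $|\ip{c}{e}|\leq1/2$ on $I$ and $|I\setminus Z|<\epsilon|I|$. It suffices to show that, for each fixed $I$, the existence of such a pair $(c,e)$ has outer probability zero.

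Given such a pair, set $a_j=c(r_j)$. Averaging over $r_0$ shows that $r_0$ can be chosen so that fewer than $\epsilon(N+1)$ of the $r_j$ lie outside $Z$. For $N\geq2$, the set $A=\{j:r_{j-1},r_j\in Z\}$ is then large, and $T({\bf a},A)=0$. Let $I_1,I_2,\ldots$ be the intervals between the radii of successive nodes, and let $\bar{c}'_i$ be the mean of $c'$ on $I_i$. Then
\[
\sum_j\|a_j-\bar{a}_j\|\leq L\sum_i\int_{I_i}\|c'(r)-\bar{c}'_i\|\,dr .
\]
The right side tends to zero as $N\rightarrow\infty$, because $|I_i|\leq L\ell\rightarrow0$ and $c'$ can be approximated in $L^1$ by continuous functions. The chain is therefore eventually tame, and the event in (\ref{eq:union}) occurs for all large $N$. By Fatou's lemma, the outer probability in question is at most $C\sqrt{\delta\log(1/\delta)/|I|}$. Letting $\delta\rightarrow0$ completes the proof. \qed

\end{document}
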